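# Self-modeling registration with shared phase and amplitude scores

Claude

*Autonomous unpublished manuscript*

**Abstract**

A random function can be modeled by letting one vector of scores act linearly on both its warping function and its aligned version. For contours, the same construction gives the linear shape model of image analysis. This article shows that such models can be recovered from unregistered curves, without landmarks, when the components and their number are unknown. We assume piecewise $C^2$ components, regularly parameterized simple curves without straight segments, and scores that satisfy no polynomial equation with positive probability. The true model then has the smallest possible dimension, and it is the only model of that dimension up to a common change of time. Exceptions occur only for closed curves given by truncated Fourier series. For $n$ functions of Hölder smoothness $r>2$, each observed with Gaussian noise at $m$ points, penalized least squares selects the dimension and registers the sample consistently as $n,m\to\infty$. Under explicit nondegeneracy conditions its squared error has the optimal order $m^{-1}+(nm)^{-2r/(2r+1)}$.

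KEY WORDS: Algebraic curves; Curve registration; Identifiability; Statistical shape models; Time warping.

## 1 Introduction

The curves in a sample usually differ in both timing and size, and one cause may be responsible for both. A factor that brings a growth spurt forward, for instance, may also make it more intense. Registration describes this by writing a curve as $x=\eta\circ w^{-1}$, where $w$ is a warping function and $\eta$ is the aligned curve. But for any random change of time $g$, the pair $(w\circ g,\eta\circ g)$ produces the same $x$. The structural mean $E\eta$, the amplitude components and their association with timing have no meaning until a model removes this ambiguity.

The known ways of removing it are restrictive. Landmark registration (Kneip and Gasser, 1992) needs features that can be recognized in every curve. Gervini and Gasser (2004) took $w$ to be linear in a few unknown components, and proved identifiability when $\eta$ is a multiple of one function. They left the inclusion of amplitude components as a problem for future work. Chakraborty and Panaretos (2021) proved identifiability for general warps and rank-one amplitude, and Fu and Heckman (2019) added a vertical shift. Chakraborty and Panaretos also showed that identifiability can fail at rank two, even with low-rank warps.

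Richer models are nevertheless in wide use. Kneip and Ramsay (2008) and Wagner and Kneip (2019) register curves to low-dimensional spaces. Lee and Jung (2016) extract joint components of amplitude and transformed phase after registration. In image analysis, the linear shape models of Cootes et al. (1995) require a correspondence between the points of different contours, which Kotcheff and Taylor (1998) and Davies et al. (2002) choose so as to make the model as compact as possible. These practices raise a basic question: *does the most parsimonious linear model find the true correspondence?* We know of no general answer in the literature.

In this article we show that it does, under the assumptions listed in the abstract, with one exceptional family of closed curves. The starting point is that Gervini and Gasser impose linearity on $w$ rather than on its inverse. If $\eta$ is also linear in the scores, each point $(w(u),\eta(u))$ of the graph moves along a straight line as a score varies. This property is rigid enough to determine the registration, even when the same scores drive phase and amplitude and all the curves are monotone. Under further nondegeneracy conditions we also prove that separating phase from amplitude costs only a constant factor over denoising the curves, which leads to the optimal rate of estimation.

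## 2 Self-modeling with shared scores

### 2.1 The model

We assume that the random function $x=\eta\circ w^{-1}$ on $[0,1]$ satisfies

$$
w(u)=u+\sum_{j=1}^d z_j\phi_j(u),\qquad \eta(u)=\mu(u)+\sum_{j=1}^d z_j\psi_j(u), \tag{1}
$$

with $w(0)=0$, $w(1)=1$, $\inf w'>0$ and $E\{w(u)\}=u$. The functions $\mu,\phi_j,\psi_j$, the dimension $d$ and the law of $z$ are unknown. Models with separate phase and amplitude scores, such as that of Gervini and Gasser, are the special case in which $\phi_j=0$ or $\psi_j=0$ for each $j$.

It is convenient to work more generally. Let $T$ be $[0,1]$ or the circle $\mathbb R/\mathbb Z$, and let $k\ge2$. A *linear model of dimension $d$* is a family of paths

$$
P_z(u)=\Phi_0(u)+\sum_{j=1}^d z_j\Phi_j(u),\qquad u\in T,\quad z\in\mathbb R^d. \tag{2}
$$

The components $\Phi_j:T\to\mathbb R^k$ are continuous, and are $C^2$ on each closed interval of a finite partition. We take $\Phi_1,\dots,\Phi_d$ linearly independent. Let $\Phi(u)$ be the $k\times(d+1)$ matrix with columns $\Phi_j(u)$, and let $\mathcal A=\{P_z:z\in\mathbb R^d\}$.

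A score $z$ is *admissible* if $|P_z(u)-P_z(u')|\ge c\operatorname{dist}(u,u')$ for some $c>0$ and all $u,u'$. Admissible scores form an open set, and random scores are always assumed admissible with probability one. We observe the oriented curve traced by $P_z$, but not its parameterization. Two admissible paths trace the same oriented curve exactly when they differ by a *time change*, that is, an orientation-preserving homeomorphism of $T$. Model (1) is the case $P_z=(w,\eta)$, whose trace is the graph of $x$.

We use two conditions.

1. The random score is *free*: $\Pr\{f(z)=0\}=0$ for every nonzero polynomial $f$.
2. The model is *curved*: there is no interval $J$ such that $P_z(J)$ lies in a line for every $z$.

Any score with a density is free. For a free score, condition 2 says that the observed curve almost surely contains no straight segment.

Finally, a model is *trigonometric* if $T$ is the circle and there is a homeomorphism $\theta:T\to\mathbb R/2\pi\mathbb Z$, called a clock, such that all entries of $\Phi$ are trigonometric polynomials in $\theta$.

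### 2.2 Identifiability

Suppose that a second linear model, marked with tildes, gives the same distribution of oriented curves. By drawing each score conditionally on the curve, we may assume that

$$
\tilde P_{\tilde z}=P_z\circ g\quad\text{almost surely} \tag{3}
$$

for a random time change $g$. Statements about the values of $g$ are understood to hold outside a null event.

**Theorem 1.** *Suppose that (3) holds, the first model is curved and $z$ is free.*

*(a) If $\tilde z$ is also free, then at least one of the following holds.*

- *(i) $\tilde d=d$, and $g$ takes finitely many values, each satisfying $\tilde{\mathcal A}=\mathcal A\circ g$. If $T=[0,1]$, it takes only one value.*
- *(ii) Both models are trigonometric, and in suitable nonrandom clocks $g$ is a rotation by a random angle.*

*(b) If the first model is not trigonometric, then $\tilde d\ge d$ whatever the law of $\tilde z$, and $\tilde d=d$ implies (i).*

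*(c) If $\Phi$ maps no interval into an algebraic curve, then $g$ takes finitely many values, whatever $\tilde d$ and the law of $\tilde z$.*

The proof is in Appendices A.1–A.4. For closed curves, the values of $g$ in (i) differ by symmetries of $\mathcal A$. In case (ii), only the starting point of each contour remains undetermined.

In model (1), a nonrandom $g$ must be the identity, because $u=E\{\tilde w(u)\}=E\{w(g(u))\}=g(u)$. This gives the following consequence.

**Corollary.** *Let $x$ follow a curved model (1) with free scores. Every representation of its law in the form (1) has dimension at least $d$. Every such representation that has dimension $d$, or has free scores, assigns the same pair $(w,\eta)$ to almost every curve. In particular, $d$ and the joint law of $(w,\eta)$ are identifiable.*

Part (c) applies, for example, when $\mu$ is analytic and transcendental, as a logistic function is. In that case even a competitor of much larger dimension can do no more than apply finitely many fixed time changes to the true decomposition.

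### 2.3 Self-modeling and hidden landmarks

Gervini and Gasser interpret their components in terms of hidden landmarks. The proof of Theorem 1 finds landmarks of another kind.

Integrals along a curve do not depend on its parameterization, and for polynomial integrands they are polynomials in the scores. So two competing sets of scores are algebraically related. If the time change between the models varies continuously from curve to curve, this relation forces a piece of $\Phi$ to be algebraic too. Its complex points at infinity are then landmarks on which both models must agree. An algebraic curve can slide along itself while keeping these points fixed only if it is a Riemann sphere with at most two of them. Following the sliding piece to its ends, we find that it is either unbounded, which is impossible, or a closed trigonometric curve.

Some ingredients have precedents. James (2007) aligns curves by moments. Pfeffer, Seigal and Sturmfels (2019) use the polynomial dependence of path integrals on coefficients to recover paths from a known dictionary. Equation (7) and Lemma 2 below adapt the classical analysis of doubly ruled surfaces (Fuchs and Tabachnikov, 2007, Lecture 16).

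### 2.4 Estimation and choice of the dimension

We now return to real-valued functions. The data are

$$
y_{il}=x_i(l/m)+\varepsilon_{il},\qquad i=1,\dots,n,\quad l=1,\dots,m,
$$

with independent $\mathcal N(0,\sigma^2)$ errors and $\sigma>0$. Fix $r>2$ and $L>1$. Let $\mathcal K_L$ be the set of pairs $Q=(w,\eta)$ whose Hölder norms of order $r$ are at most $L$, with $w(0)=0$, $w(1)=1$ and $w'\ge1/L$.

A *configuration* is a list $\mathbf Q=(Q_1,\dots,Q_n)\in\mathcal K_L^n$ with $\bar w(u)=u$. Its dimension is that of its affine hull. The estimator $\hat{\mathbf Q}$ is a measurable minimizer, over all configurations, of

$$
\frac1{nm}\sum_{i=1}^n\sum_{l=1}^m\{y_{il}-\hat\eta_i(\hat w_i^{-1}(l/m))\}^2+m^{-1/3}\dim\hat{\mathbf Q}. \tag{4}
$$

A minimizer exists because $\mathcal K_L$ is compact in $C^2$ and the dimension is lower semicontinuous. We write $\hat x_i=\hat\eta_i\circ\hat w_i^{-1}$, and $\|\mathbf f\|_n^2=n^{-1}\sum_i\int|f_i|^2$ for a list of functions.

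### 2.5 Consistency and rate of convergence

Let $n\to\infty$ and $m=m_n\to\infty$, at any relative speed. We assume the following.

**(S)** For each $n$, the true configuration $\mathbf Q\in\mathcal K_L^n$ has the form (1), with fixed $d\ge1$ and scores $z_i$ that lie in a fixed compact set $\mathcal Z$ and average to zero. The empirical law of the scores converges to a free law $G$. The components may depend on $n$, but converge uniformly to those of a curved model $\Phi$ of dimension $d$.

For the rate we need three conditions on the limit model. For vectors in the plane, $a\wedge b$ denotes their determinant.

**(R1)** Each $z\in\mathcal Z$ has $\inf w'>0$, and no other score with $\inf w'>0$ gives the same function $x$.

**(R2)** The matrix $\Phi'(u)$ has rank two for every $u$.

**(R3)** Let $N$ be the set of $\zeta\in\mathbb C^{d+1}$ for which the functions $(\Phi'\zeta)\wedge\Phi_j$, $1\le j\le d$, are linearly dependent. Then $N$ has complex codimension at least two and contains no point $(1,z)$ with $z\in\mathcal Z$.

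Condition (R1) says that each curve could be registered if the components were known. Condition (R2) says that the slope $\eta'(u)/w'(u)$ varies between individuals at every stage $u$. Condition (R3) holds, with $N=\{0\}$, whenever the $d(d+1)$ functions $\Phi_l'\wedge\Phi_j$, $0\le l\le d$, $1\le j\le d$, are linearly independent.

**Theorem 2.** *Assume (S), and put $\rho_n^2=m^{-1}+(nm)^{-2r/(2r+1)}$.*

*(a) $\Pr(\dim\hat{\mathbf Q}=d)\to1$, and $\|\hat{\mathbf Q}-\mathbf Q\|_n\to0$ in probability.*

*(b) Under (R1)–(R3) there is a constant $C$ such that, for all large $n$, every configuration $\mathbf Q^*$ of dimension at most $d$, with curves $x_i^*$, satisfies*

$$
\|\mathbf Q^*-\mathbf Q\|_n\le C\|\mathbf x^*-\mathbf x\|_n. \tag{5}
$$

*Moreover, $\|\hat{\mathbf Q}-\mathbf Q\|_n^2=O_P(\rho_n^2)$.*

*(c) Assume (R1)–(R3). Suppose also that the scores stay a fixed distance from the complement of $\mathcal Z$, and that all $Q_i$ belong to $\mathcal K_{L'}$ for a fixed $L'<L$. Then for every estimator there is a sequence of true configurations, satisfying (S) with the same $\Phi$, $G$ and $\mathcal Z$, along which its expected squared error is at least a positive multiple of $\rho_n^2$ for large $n$.*

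The proof is in Appendices A.5 and A.6. The loss measures the errors in all the individual warping functions and aligned curves. Under the conditions of (b), once $n\ge m^{1/(2r)}$ these are recovered at the parametric rate $1/m$, although the components are estimated nonparametrically. Inequality (5) also shows that a large finite sample of noiseless curves determines its registration exactly.

## 3 Examples

### 3.1 Curves without landmarks

Let

$$
w(u)=u+zu(1-u),\qquad \eta(u)=(1+2z)u,\qquad |z|\le1/4 .
$$

For $z\ne0$ the curves are strictly increasing arcs of parabolas, with no interior extrema or inflection points. Phase and amplitude are perfectly correlated.

The value $x(1)$ determines $z$, and

$$
\Phi_0'\wedge\Phi_1'=1+2u,\qquad \Phi_0'\wedge\Phi_1=u+u^2,\qquad \Phi_1'\wedge\Phi_1=-2u^2 .
$$

Hence (R1)–(R3) hold, and the Corollary and Theorem 2(a,b) apply for any centered nonatomic law of $z$.

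### 3.2 The role of the assumptions

*Closed curves.* In the complex plane, $ze^{2\pi iu}$ and $(1+i\tilde z)e^{2\pi iu}$ trace the same circles when $z^2=1+\tilde z^2$. Both models have dimension one, and both scores can have densities. So case (ii) of Theorem 1 does occur without case (i).

*Straight segments.* Let $\phi$ and $\psi$ be smooth and nonzero, with supports in $(0,1/2)$ and $(1/2,1)$ respectively. For small $z$, the paths $(u,\,u+z\psi)$ and $(u+z\phi,\,u+z\phi+z\psi)$ have the same graph. So curvedness cannot be dropped.

*Polynomial relations.* Let $\eta(u)=\xi u$ with Gaussian $\xi$, and let $w$ take two nonlinear values $w_1,w_2$. Then $x$ lies in the span of $w_1^{-1}$ and $w_2^{-1}$, so it has two-dimensional representations with and without warping. This is Counterexample 1 of Chakraborty and Panaretos (2021), and it shows that freeness cannot be dropped.

*Algebraic components.* The function $x(t)=zt^2$ can also be written with $w=u+\xi\phi$ and $\eta=zw^2$, where $\xi$ is a small, centered, continuous random variable. This is a linear model with scores $(\xi,z,z\xi,z\xi^2)$, similar to Counterexample 4 of the same paper. So the hypothesis of Theorem 1(c) cannot be dropped.

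*Linearity of the inverse.* If linearity were imposed on $v=w^{-1}$, the function $x(t)=t+z\phi(t)$ could be read either as pure amplitude or as pure phase. It therefore matters that the linear structure is placed on $w$.

## 4 Discussion

For curved linear models with free scores, parsimony determines the registration of open curves, and of closed curves up to the ambiguities listed in Theorem 1. No landmarks, independence assumptions or parametric distributions are needed. The components of a self-modeling analysis span a space that is determined by the population of unregistered curves, at any finite dimension.

Some questions remain. We have studied a global minimizer of (4), and have not given an algorithm that is guaranteed to find it. Condition (R2) fails when all aligned curves have an extremum at the same stage; the estimator is then still consistent, but we do not know its rate. Finally, our results concern the exact dimension of a model. The behavior of description-length criteria when the dimension is only approximately finite requires a separate analysis.

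## A Appendix

### A.1 Algebraic preliminaries

A Nash manifold or map is one that is both semialgebraic and real-analytic. "Generic" means outside a fixed proper algebraic subset. We use the following standard facts.

**(F1)** A real algebraic set is a finite disjoint union of connected Nash manifolds, called strata, on each of which two given polynomial maps have constant rank. A semialgebraic subset of $\mathbb R^d$ of measure zero lies in a proper algebraic set. The implicit function theorem holds for Nash maps. The image of an interval under a nonconstant Nash map has an irreducible complex curve as its Zariski closure. (Bochnak, Coste and Roy, 1998, chs. 2, 8 and 9.)

**(F2)** A birational map between irreducible curves extends to an isomorphism of their smooth compact models. A compact Riemann surface has only finitely many automorphisms preserving a nonempty finite set $S$, unless it is the sphere and $|S|\le2$. (See Miranda, 1995.)

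For each polynomial one-form $\omega$ on $\mathbb R^k$, the line integral $I_\omega(z)=\int_{P_z}\omega$ is a polynomial in $z$. By the Weierstrass theorem, these integrals determine the vector measure given by the unit tangent times arc length on an admissible curve. They therefore determine the oriented curve. It follows that admissible scores $z,\tilde z$ give the same oriented curve exactly when $y=(z,\tilde z)$ belongs to

$$
\mathcal C=\{(z,\tilde z):I_\omega(z)=\tilde I_\omega(\tilde z)\text{ for all }\omega\}.
$$

This set is algebraic, by the Hilbert basis theorem. For an admissible pair $y\in\mathcal C$, let $g_y$ be the unique time change with $\tilde P_{\tilde z}=P_z\circ g_y$. By compactness and injectivity, $g_y(s)$ is jointly continuous in $(y,s)$.

For a matrix $\Lambda$ with $d+1$ columns we write $\pi_z\Lambda=\Lambda(1,z^\top)^\top$, so that $P_z=\pi_z\Phi$. In $\mathbb R^k$, the symbol $\wedge$ denotes the exterior product.

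### A.2 Two lemmas

**Lemma 1.** *Let $X$ be an irreducible algebraic curve of complex $k\times(d+1)$ matrices. Suppose that $\pi_zX$ is not contained in a line for some $z$. Then $\pi_z$ is birational from $X$ onto its image for generic $z$.*

*Proof.* The set of $z$ for which $\pi_z$ is not generically injective on $X$ is constructible. Suppose it is Zariski dense. Then

$$
\{(z,\Lambda,\Lambda')\in\mathbb C^d\times X^2:\ \Lambda\ne\Lambda',\ \pi_z\Lambda=\pi_z\Lambda'\}
$$

has dimension at least $d+1$. Its fiber over $(\Lambda,\Lambda')$ has dimension at most $d-1$, and at most $d-2$ unless $\Lambda-\Lambda'$ has rank one. Hence $\Lambda-\Lambda'$ has rank at most one on a dense subset of the irreducible surface $X^2$, and so on all of it.

Fix $\Lambda_0\in X$ and write the nonzero differences $\Lambda-\Lambda_0$ as $ab^\top$. Any two of them have parallel $a$'s or parallel $b$'s, since otherwise their difference has rank two. If two have nonparallel $a$'s, then every other one has an $a$ that is nonparallel to at least one of these. So either all the $a$'s are parallel or all the $b$'s are.

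In the first case every $\pi_zX$ lies in a line. In the second, $\pi_z$ is injective on $X$ whenever $(1,z^\top)b\ne0$. Both are contradictions. ∎

**Lemma 2.** *Let $a,b:\mathbb R\to\mathbb R^k$ be analytic, with $a(\mathbb R)$ not contained in a line. Let $\vartheta(\tau,s)$ be continuous on $[0,1]\times[s_1,s_2)$, strictly increasing in $s$, and constant in $\tau$ at $s=s_1$. If*

$$
a(\vartheta(\tau,s))+\tau b(\vartheta(\tau,s))=A(s)+\tau B(s)
$$

*for some functions $A,B$, then $\vartheta$ does not depend on $\tau$.*

*Proof.* Otherwise, let $(s_3,s_4)$ be a component of the open set where $\vartheta(\cdot,s)$ is nonconstant. Then $\vartheta(\cdot,s_3)$ is a constant $\theta_3$. Subtracting constant vectors, we may assume that

$$
a(\theta_3)=b(\theta_3)=A(s_3)=B(s_3)=0.
$$

For $s\in(s_3,s_4)$, the equation

$$
\{a(\theta)-A(s)\}\wedge\{b(\theta)-B(s)\}=0
$$

holds on an interval of $\theta$, and hence for all $\theta$. The functions $A,B$ are continuous, so letting $s\downarrow s_3$ gives $a\wedge b=0$. Taking $\theta=\theta_3$ gives $A(s)\wedge B(s)=0$.

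Fix $s\in(s_3,s_4)$ with $A=a(\vartheta(0,s))\ne0$, and write $B=\lambda A$. The equation above becomes $A\wedge(b-\lambda a)=0$. We also have $a\wedge(b-\lambda a)=0$. Since $A\wedge a(\theta)\ne0$ outside a discrete set, $b=\lambda a$.

Therefore $(1+\lambda\tau)\{a(\vartheta(\tau,s))-A\}=0$ for all $\tau$. This makes $a$ constant on an interval, a contradiction. ∎

### A.3 Time changes that vary with the scores

**Proposition.** *Let $\mathcal M\subset\mathcal C$ be a connected Nash manifold of admissible pairs. Suppose that the first model is curved, that $y\mapsto z$ is a submersion on $\mathcal M$, and that $g_y$ is not the same for all $y\in\mathcal M$. Then $\Phi$ maps some interval into an algebraic curve.*

*If $y\mapsto\tilde z$ is also a submersion, then both models are trigonometric. In suitable clocks, $g_y$ is a rotation for every admissible $y\in\mathcal C$ with $z$ and $\tilde z$ generic.*

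*Proof.* **Step 1: choice of a neighborhood.** Consider the points $(y,s)$ such that $s$ is not a partition point of $\tilde\Phi$ and $g_y(s)$ is not one of $\Phi$. Near these points $g_y(s)$ is jointly $C^2$, with positive derivative in $s$, by the implicit function theorem.

Its gradient in $y$ is nonzero at some such point. Otherwise, for all but finitely many $s$, the continuous function $y\mapsto g_y(s)$ would have countable range. It would then be constant, contrary to the hypothesis.

Put $R(y,s)=\tilde P_{\tilde z}(s)$, with primes denoting derivatives in time. Then

$$
R'\wedge R''=(g_y')^3\,(P_z'\wedge P_z'')\circ g_y .
$$

This cannot vanish on an open set. If it did, $P_z$ would be straight on a fixed interval for an open set of $z$, and hence for all $z$, since collinearity is an algebraic condition. We may therefore work in an open set of $(y,s)$ on which $\nabla_yg_y(s)\ne0$ and $R'\wedge R''\ne0$.

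**Step 2: the components are locally algebraic.** Choose Nash coordinates on $\mathcal M$ whose first $d$ entries are $z$, and let $\partial_j=\partial/\partial z_j$. Differentiate the identity $P_z(u)=R(y,g_y^{-1}(u))$ twice in $z_j$. With $\chi_j=\partial_jg_y^{-1}(u)$ and $u=g_y(s)$, the first derivative gives

$$
\Phi_j(g_y(s))=\partial_jR+\chi_jR'. \tag{6}
$$

The second derivative of $P_z$ is zero. Taking the exterior product with $R'$ gives

$$
\chi_j^2\,R'\wedge R''+2\chi_j\,R'\wedge\partial_jR'+R'\wedge\partial_j^2R=0. \tag{7}
$$

Now fix $s$. The coefficients of (7) are Nash functions of $y$, and one coordinate of (7) is a quadratic equation with nonzero leading coefficient. A continuous root of such an equation is Nash on a smaller open set. By (6) and the relation $\Phi_0(g_y(s))=R-\sum_jz_j\Phi_j(g_y(s))$, the map $y\mapsto\Phi(g_y(s))$ is Nash on a smaller open set.

Restrict $y$ to a coordinate segment along which $g_y(s)$ is strictly monotone. The map $\Phi$ is injective, because $P_z$ is. By (F1), it sends an open interval $J$ into an irreducible algebraic curve $X$ defined over $\mathbb R$. This proves the first assertion.

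Assume from now on that both projections are submersions. Restrict to $g_y(s)\in J$ and repeat the argument with the models exchanged. We obtain a connected open set $W\subset\mathcal M$, an open interval $\tilde J$ and an irreducible curve $\tilde X$ such that

$$
\Phi(J)\subset X,\qquad \tilde\Phi(\tilde J)\subset\tilde X,\qquad g_y(\tilde J)\subset J\quad(y\in W).
$$

After shrinking, the two arcs avoid the singular points of $X$ and $\tilde X$, and the conditions of Step 1 hold on $W\times\tilde J$.

**Step 3: the three possible local forms.** Let $S$ be the nonempty finite set of points at infinity in the smooth compact model of $X$. For generic $z$, the map $\pi_z$ has a pole at each point of $S$, because the leading Laurent coefficient there is a nonzero matrix. It is also birational, by Lemma 1. The same holds for $\tilde X$ and its set $\tilde S$. Shrink $W$ so that all its scores are generic in this sense.

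The curves $\pi_zX$ and $\pi_{\tilde z}\tilde X$ share an arc, so they have the same Zariski closure. By (F2), $\gamma_y=\pi_z^{-1}\pi_{\tilde z}$ is an isomorphism of the compact models. It is defined over $\mathbb R$ and sends $\tilde S$ onto $S$. Moreover,

$$
\gamma_y(\tilde\Phi(s))=\Phi(g_y(s)),\qquad s\in\tilde J,
$$

first outside a finite set and then everywhere by continuity. There are thus infinitely many different $\gamma_y$. By (F2), both compact curves are spheres with at most two points at infinity.

Both curves have real arcs, and $S$ consists of one real point, two real points or a conjugate pair. Accordingly, we can use a coordinate $\theta$, $e^\theta$ or $e^{i\theta}$ on each sphere, with $\theta$ real and increasing along the arc. The set $S$ is $\{\infty\}$ in the first case and $\{0,\infty\}$ in the others. This gives

$$
\Phi=F\circ\theta\ \text{ on }J,\qquad \tilde\Phi=\tilde F\circ\tilde\theta\ \text{ on }\tilde J, \tag{8}
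$$

where $\theta,\tilde\theta$ are continuous and strictly increasing, and one of the following holds.

1. $F,\tilde F$ are polynomials, and $\gamma_y(\theta)=\alpha_y\theta+\beta_y$ with $\alpha_y>0$.
2. $F,\tilde F$ are Laurent polynomials in $e^\theta$, and $\gamma_y(\theta)=\theta+\beta_y$.
3. $F,\tilde F$ are trigonometric polynomials, and $\gamma_y(\theta)=\theta+\beta_y$.

Here $\gamma_y$ is written in the new coordinates. Isomorphisms that reverse the direction of the arc are excluded because $g_y$ is increasing.

On $\tilde J$ we have $\theta\circ g_y=\gamma_y\circ\tilde\theta$, so $\gamma_y$ is continuous and nonconstant in $y$. By analyticity,

$$
\pi_{\tilde z}\tilde F=(\pi_zF)\circ\gamma_y\quad\text{on }\mathbb R. \tag{9}
$$

**Step 4: continuation.** If $T$ is the circle, lift all maps to $\mathbb R$. Extend $\theta$ and $\tilde\theta$, as continuous strictly increasing functions satisfying (8), to maximal open intervals $I$ and $\tilde I$. Let their ranges be $(\theta_-,\theta_+)$ and $(\tilde\theta_-,\tilde\theta_+)$.

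The identity

$$
\theta(g_y(s))=\gamma_y(\tilde\theta(s)) \tag{10}
$$

continues to hold whenever $s\in\tilde I$ and $g_y(s)\in I$. Indeed, both sides are increasing, they agree on $\tilde J$, and by (9) they give the same path when composed with $\pi_zF$. Since arc length along $\pi_zF$ is strictly increasing, they must be equal.

We claim that

$$
\gamma_y(\tilde\theta_\pm)=\theta_\pm\qquad\text{for all }y\in W, \tag{11}
$$

with infinite values allowed. By symmetry it suffices to exclude $\gamma_y(\tilde\theta_+)<\theta_+$.

If this inequality holds at one $y$, it holds on an open set, and $\tilde\theta_+$ is finite. The right endpoint $s_1$ of $\tilde I$ is then finite, because the path from $\tilde J$ to that endpoint has finite length. By (10), $g_y(s)$ stays in a compact subinterval of $I$ as $s\uparrow s_1$, so $g_y(s_1)\in I$. When $T=[0,1]$ this implies $s_1<1$, since $g_y(1)=1$.

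For $y$ in a smaller open set and $s$ in some interval $[s_1,s_2)$, we can therefore define

$$
\vartheta(y,s)=\gamma_y^{-1}\big(\theta(g_y(s))\big).
$$

This function is continuous and strictly increasing in $s$, and it satisfies

$$
\vartheta(y,s_1)=\tilde\theta_+,\qquad \tilde P_{\tilde z}(s)=\pi_{\tilde z}\tilde F(\vartheta(y,s)).
$$

Choose a local section $\tilde z\mapsto y$ over a ball. Apply Lemma 2 to the segment between any two points $\tilde z^0,\tilde z^1$ of that ball, with $a=\pi_{\tilde z^0}\tilde F$ and $b=\pi_{\tilde z^1}\tilde F-a$. The curve $a$ is not straight, by Step 1. The lemma shows that $\vartheta$ does not depend on $\tilde z$.

Comparing coefficients of $\tilde z$ gives $\tilde\Phi(s)=\tilde F(\vartheta(s))$ on $[s_1,s_2)$. This extends $\tilde\theta$ beyond $\tilde I$, a contradiction. So (11) holds.

**Step 5: conclusion.** An affine map is determined by two values, and a translation by one. Since $\gamma_y$ varies with $y$, (11) implies that at least one of $\tilde\theta_\pm$ is infinite in case 1, and that both are infinite in cases 2 and 3. In cases 1 and 2 this makes $\tilde\Phi$ unbounded, which is impossible.

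In case 3 both paths have infinite length in both directions. Hence $T$ is the circle and $I=\tilde I=\mathbb R$. The map $\Phi$ is injective modulo $1$, and $F$ is injective modulo $2\pi$ apart from finitely many points. It follows that $\theta(u+1)=\theta(u)+2\pi$, and likewise for $\tilde\theta$. So both models are trigonometric.

The whole of $\Phi(T)$ and $\tilde\Phi(T)$ now lie in $X$ and $\tilde X$. Step 3 therefore constructs $\gamma_y$ for any admissible pair in $\mathcal C$ with generic scores, and shows that it is a rotation. ∎

### A.4 Proof of Theorem 1

Stratify $\mathcal C$ as in (F1), using the two projections. If $y\mapsto z$ is not a submersion on a stratum, the image of that stratum lies in a proper algebraic set, so the stratum has probability zero. Discard such strata. If $\tilde z$ is free, do the same for the second projection.

Suppose that $g_y$ equals a fixed $g$ on a nonempty open set of admissible pairs in a stratum. For each $s$, the identity $\tilde P_{\tilde z}(s)=P_z(g(s))$ is analytic in $y$, so it holds on the whole stratum. Thus the stratum contributes only one value of $g$. If both projections are submersions, we also obtain $\tilde{\mathcal A}=\mathcal A\circ g$, and hence $\tilde d=d$.

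Apply the Proposition to a small connected Nash neighborhood of an admissible point in each remaining stratum that has one. This proves (c). It also proves (a), except for the uniqueness of $g$ when $T=[0,1]$.

For that, suppose $\mathcal A\circ g_1=\mathcal A\circ g_2$ and put $\gamma=g_1\circ g_2^{-1}$. Composition with $\gamma$ is an isometry, in the supremum norm, of the finite-dimensional span of $\mathcal A$. The isometry group is compact, so $P_z\circ\gamma^{n_l}\to P_z$ along some sequence $n_l\to\infty$. For each $u$, the iterates $\gamma^n(u)$ converge monotonically to a fixed point $u_*$. Hence $P_z(u)=P_z(u_*)$. Taking $z$ admissible gives $u=u_*$, so $\gamma$ is the identity.

To prove (b), let $q$ be the maximal rank of the gradients of the polynomials $I_\omega$. This rank is attained generically, and so at some admissible $z^0$. Near $z^0$, all the $I_\omega$ are functions of $q$ of them with independent gradients. The pairs $(z,z')$ near $(z^0,z^0)$ that give the same curve therefore form a Nash manifold of dimension $2d-q$, on which both projections are submersions.

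Apply the Proposition with the two models equal. Since the model is not trigonometric, the time change is constant near $(z^0,z^0)$, and so it is the identity. Then $z=z'$ there, which forces $q=d$.

On a stratum of $\mathcal C$ where $y\mapsto z$ is a submersion, the functions $I_\omega(z)=\tilde I_\omega(\tilde z)$ consequently have rank $d$ somewhere. The constant rank of $y\mapsto\tilde z$ is then at least $d$. Hence $\tilde d\ge d$. If equality holds, both projections are submersions, and the proof of (a) gives (i). ∎

### A.5 Stability of the registration

Functions $x$ arising from $\mathcal K_L$ have uniformly bounded first and second derivatives, and

$$
\|x^*-x\|_\infty\le C\|Q^*-Q\|_\infty. \tag{12}
$$

Write $\Phi^n$ for the true components at sample size $n$. Since $G$ is free, its covariance matrix is nonsingular. The components are the coefficients in the regression of $Q_i$ on $z_i$, so they are bounded in Hölder norm and converge to $\Phi$ in $C^2$.

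**Step 1: qualitative stability.** *Under (S), if $\dim\mathbf Q^*\le d$ and $\|\mathbf x^*-\mathbf x\|_n\to0$, then $\|\mathbf Q^*-\mathbf Q\|_n\to0$ and eventually $\dim\mathbf Q^*=d$.*

Among the functions $Q_i^*-\bar Q^*$, choose a basis of their span with maximal Gram determinant. By Cramer's rule, all scores in this basis lie in $[-1,1]$. Any subsequence has a further subsequence along which the dimension is constant, the components converge in $C^2$, and the joint empirical law of the two sets of scores converges.

In the limit we obtain two models of the form (1) with the same graph almost surely. After removing any linear dependence among its components, the second has dimension at most $d$. By the Corollary, its dimension is $d$ and the two paths are equal almost surely. This proves the claim.

**Step 2: local coordinates.** Let $\dim\mathbf Q^*=d$, let $\delta=\|\mathbf Q^*-\mathbf Q\|_n$ be small, and let $n$ be large. Put $V_n=\operatorname{span}(\Phi_1^n,\dots,\Phi_d^n)$. Define $z_i^*$ as the coordinates of the $L^2$ projection of $Q_i^*-\bar Q^*$ on $V_n$. These vectors are bounded, average to zero and satisfy

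$$
n^{-1}\sum_i|z_i^*-z_i|^2\le C\delta^2. \tag{13}
$$

Their covariance matrix is therefore uniformly nonsingular, and the projection maps the span of the $Q_i^*-\bar Q^*$ bijectively onto $V_n$. Consequently

$$
Q_i^*=\pi_{z_i^*}(\Phi^n+\Delta), \tag{14}
$$

where the column $\Delta_0$ has first coordinate zero and $\Delta_1,\dots,\Delta_d$ are orthogonal to $V_n$. Regression on $z_i^*$ shows that $\Delta$ is bounded in Hölder norm. The same regression, applied to the parts orthogonal to $V_n$, gives $\|\Delta\|_{L^2}\le C\delta$.

**Step 3: linearization.** Assume (R1)–(R3), and suppose that (5) fails. Along a subsequence there are configurations of dimension at most $d$ with $\delta>0$ and $\|\mathbf x^*-\mathbf x\|_n=o(\delta)$. Since $\delta$ is bounded, Step 1 gives $\delta\to0$. Then Step 2 applies, and $\Delta\to0$ uniformly.

Taylor's formula for $x_i$ gives

$$
\ell_i:=Q_i'\wedge(Q_i^*-Q_i)=w_i'\cdot(x_i^*-x_i)\circ w_i^*+O(|w_i^*-w_i|^2).
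$$

Fix $\epsilon>0$. For large $n$, every index with $\|Q_i^*-Q_i\|_\infty>\epsilon$ has $\|x_i^*-x_i\|_{L^2}\ge c_\epsilon>0$. Otherwise (14) would yield, in the limit, two different scores with the same curve, contrary to (R1). Treating these indices and the remaining ones separately, we get

$$
\|\boldsymbol\ell\|_n\le C_\epsilon\|\mathbf x^*-\mathbf x\|_n+C\epsilon\delta .
$$

Hence $\|\boldsymbol\ell\|_n=o(\delta)$.

Put $D^n=\Delta/\delta$ and $e_i=(z_i^*-z_i)/\delta$, and define

$$
A_zD=P_z'\wedge\pi_zD,\qquad B_ze=P_z'\wedge\sum_{j=1}^de_j\Phi_j .
$$

By (13) and (14), the difference $(Q_i^*-Q_i)/\delta$ equals $\pi_{z_i}D^n+\sum_je_{ij}\Phi_j$ up to an error that tends to zero in $\|\cdot\|_n$. Therefore

$$
n^{-1}\sum_i\|A_{z_i}D^n+B_{z_i}e_i\|_{L^2}^2\to0, \tag{15}
$$

while $\|D^n\|_{L^2}^2+n^{-1}\sum_i|e_i|^2$ is bounded above and away from zero.

**Step 4: passage to the limit.** We first note a pointwise fact.

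(∗) *If a $2\times(d+1)$ matrix $H$ has upper-left entry zero and $(\Phi'(u)\zeta)\wedge(H\zeta)=0$ for all $\zeta$, then $H=0$.*

Indeed, by (R2) the rows of $\Phi'(u)$ are nonproportional linear forms. Unique factorization gives $H=c\Phi'(u)$. The upper-left entry of $\Phi'(u)$ is $1$, so $c=0$.

By (∗), the freeness of $G$ and compactness in $u$,

$$
\int\|A_zD\|_{L^2}^2\,dG(z)\ge c\|D\|_{L^2}^2 \tag{16}
$$

for every matrix function $D$ with upper-left entry zero.

Pass to a subsequence on which $D^n$ converges weakly in $L^2$ to $D$. By (R3), $B_z$ has a left inverse $B_z^+$ that is continuous in $z\in\mathcal Z$. The functions $z\mapsto-B_z^+A_zD^n$ are equicontinuous, so they converge uniformly to $e(z)=-B_z^+A_zD$. From (15),

$$
n^{-1}\sum_i|e_i-e(z_i)|^2\to0 .
$$

Using equicontinuity again to replace the empirical law by $G$, we find

$$
\int\|A_zD^n+B_ze(z)\|_{L^2}^2\,dG(z)\to0.
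$$

By (16), $D^n$ is a Cauchy sequence, so it converges strongly. Hence $(D,e)\ne(0,0)$, and

$$
A_zD+B_ze(z)=0\quad\text{for }G\text{-almost every }z. \tag{17}
$$

In addition, $\int e\,dG=0$, the upper-left entry of $D$ is zero, and $D_1,\dots,D_d$ are orthogonal to $\Phi_1,\dots,\Phi_d$.

**Step 5: the limit must vanish.** For $\zeta\in\mathbb C^{d+1}$, consider the $d+1$ functions

$$
(\Phi'\zeta)\wedge(D\zeta),\qquad (\Phi'\zeta)\wedge\Phi_j\quad(1\le j\le d).
$$

Their linear dependence is expressed by the vanishing of homogeneous polynomials in $\zeta$. By (17) and freeness, they are dependent for all $\zeta$. For $\zeta\notin N$ there is therefore a unique $E(\zeta)\in\mathbb C^d$ with

$$
(\Phi'\zeta)\wedge\Big\{D\zeta+\sum_jE_j(\zeta)\Phi_j\Big\}=0 .
$$

By Cramer's rule $E$ is holomorphic outside $N$. It is homogeneous of degree one, and $E(1,z)=e(z)$ on $\mathcal Z$.

Holomorphic functions extend across algebraic sets of codimension at least two. So $E$ is entire and, being homogeneous of degree one, linear. Since $z$ and $e(z)$ both have mean zero, $E(1,0)=0$.

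The expression in braces is thus $H(u)\zeta$, where $H$ has upper-left entry zero. By (∗), $H=0$ almost everywhere. This gives $D_0=0$, and orthogonality then gives $D=0$ and $E=0$. This contradiction proves (5). ∎

### A.6 Proof of Theorem 2

Write $\langle\cdot,\cdot\rangle_{nm}$ and $|\cdot|_{nm}$ for the inner product and norm obtained by averaging over the $nm$ design points. Let $\mathbf f=\hat{\mathbf x}-\mathbf x$. The $f_i$ are uniformly Lipschitz, so $\|\mathbf f\|_n\le|\mathbf f|_{nm}+C/m$.

*(a)* By the definition of the estimator,

$$
|\mathbf f|_{nm}^2+m^{-1/3}(\dim\hat{\mathbf Q}-d)\le2\langle\varepsilon,\mathbf f\rangle_{nm}.
$$

Summation by parts and Doob's inequality bound the right side by

$$
\frac C{nm}\sum_i\max_{l\le m}\Big|\sum_{l'\le l}\varepsilon_{il'}\Big|=O_P(m^{-1/2}).
$$

Hence $\dim\hat{\mathbf Q}\le d$ with probability tending to one, and $\|\mathbf f\|_n\to0$ in probability. Step 1 of Appendix A.5 now gives (a).

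*(b)* Inequality (5) has been proved. By (a), we may restrict attention to configurations of dimension $d$ with $|\mathbf f|_{nm}\le\delta_0$, for a small fixed $\delta_0$.

For $m^{-1/2}\le\delta\le\delta_0$, relations (5), (13) and (14) describe every such configuration with $|\mathbf f|_{nm}\le\delta$. Its components lie in a fixed Hölder ball, and its scores lie in a ball of radius $C\delta\sqrt n$ in $\mathbb R^{nd}$. By (12), the $\epsilon$-entropy of the corresponding set of $\mathbf f$ is at most

$$
C\epsilon^{-1/r}+nd\log(1+C\delta/\epsilon).
$$

Dudley's inequality bounds the expected supremum of $\langle\varepsilon,\mathbf f\rangle_{nm}$ over this set by

$$
\Psi(\delta)=C\{(nm)^{-1/2}\delta^{1-1/(2r)}+m^{-1/2}\delta\}.
$$

We have $\Psi(K\rho_n)\le CK\rho_n^2$ for $K\ge1$.

On the event $\dim\hat{\mathbf Q}=d$, the estimator satisfies $|\mathbf f|_{nm}^2\le2\langle\varepsilon,\mathbf f\rangle_{nm}$. Apply Markov's inequality on the shells $2^jK\rho_n<|\mathbf f|_{nm}\le2^{j+1}K\rho_n$, as in van de Geer (2000, ch. 9). This gives

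$$
\Pr(|\mathbf f|_{nm}>K\rho_n)\le C/K+o(1).
$$

The rate now follows from (5).

*(c)* We use Assouad's lemma (Tsybakov, 2009, sec. 2.7) in the following form. If adjacent vertices of a hypercube of models have bounded Kullback–Leibler divergence, then every estimator misclassifies, in expectation at some vertex, a fixed fraction of the coordinates.

First, pair the individuals. For a fixed unit vector $e$, perturb the scores of each pair by $\pm m^{-1/2}(e,-e)$. This preserves their mean. By (12), changing one sign gives bounded divergence. Each wrong sign contributes at least $c/(nm)$ to the loss. The resulting lower bound is $c/m$.

Second, divide $[0,1]$ into equal cells of length $h\asymp(nm)^{-1/(2r+1)}$. At least half the cells contain at most $2nmh$ of the points $w_i^{-1}(l/m)$. On each of these cells, add to $\mu$ a smooth bump of height $\pm ch^r$ supported in that cell. Changing one sign gives divergence at most $Cnmh^{2r+1}=O(1)$. Each wrong sign contributes at least $c'h^{2r+1}$ to the squared error of the mean aligned curve, which is at most the loss. The resulting lower bound is $c''h^{2r}$.

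For small $c$ and large $n$, both perturbations keep the paths in $\mathcal K_L$ and the scores in $\mathcal Z$. They leave the limits $\Phi$ and $G$ unchanged. Choosing for each $n$ the worst vertex of the two hypercubes proves (c). ∎
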